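# Bagged Polynomial Regression: The Implicit Penalty and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagged polynomial regression (BPR) averages $M$ regressions of degree $J$, each fit to $F$ of the $d$ covariates and $S$ of the $n$ observations. We show that its large-ensemble limit is exactly a penalized regression on all covariates. If each covariate carries some independent noise, then under otherwise arbitrary dependence the penalty is equivalent to that of input dropout. This gives a necessary and sufficient condition for the bias to vanish. When the covariates measure a few latent factors, the risk of unpenalized BPR, beyond the degree-$J$ approximation error, is governed by matching upper and lower bounds of order

$$\frac1d+\frac1{F^2}+\frac{(1+F^2/d)^J}{n}+\frac1M\Big(\frac1F+\frac{F^J}{S}\Big).$$

Averaging quadratic regressions on about $\sqrt{\min(n,d)}$ covariates therefore attains the optimal rate $1/n+1/d$, although each of them has risk at least of order $n^{-1/3}$. BPR also estimates the vector of all $d$ marginal effects with vanishing relative error, even when $d$ is exponentially large in $n$.

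## 1. Introduction

Remote sensing and macroeconomic data often contain hundreds of covariates that measure much the same thing. For such data, Klosin and Vives-i-Bastida (2022) propose bagged polynomial regression (BPR), an average of low-degree polynomial regressions on random groups of covariates. In their crop classification problem, ten quadratic models on 50 of 174 covariates are as accurate as a neural network.

Their theory bounds the $L^2$ error in terms of $\sqrt{K/S}+\bar c$, where a bag has $K$ coefficients, $S$ observations and approximation error $\bar c$. This is the bound for a single bag. It leaves open what the average estimates, how large the groups should be, and whether the marginal effects can be trusted. We answer these three questions for squared loss and fixed degree.

First, we identify the penalty that bagging imposes. It lies between two input dropout penalties whose dropout odds differ by a constant factor, and it is equivalent to a Sobolev norm of the marginal effects (Theorem 2.1 and Corollary 2.1). The covariates may be strongly and nonlinearly dependent. We also give a finite-sample risk formula that allows any regression function (Theorem 2.2).

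Second, we find the exact order of the risk in factor models, jointly in $n,d,F,S$ and $M$ (Theorem 3.1). Each bag needs only a constant number of observations per coefficient. The squared bias falls to the level of the unavoidable measurement error exactly when $F\gtrsim\sqrt d$. The ensemble has a bounded effective number of parameters exactly when $F\lesssim\sqrt d$. At the crossing point BPR is rate optimal, without a penalty and without estimating the factors or their number.

Third, we show that in the same models BPR recovers the marginal effects of the population regression on all $d$ covariates (Theorem 3.2). These effects are of order $1/d$, so we measure the error relative to their size.

**Relation to the literature.** The closest work is LeJeune et al. (2020). They prove that tuned linear ensembles match ridge regression asymptotically for isotropic Gaussian covariates, point out a link to dropout, and leave correlated covariates open. Later analyses of linear ensembles use the replica method (Ruben and Pehlevan, 2023) or asymptotically free sketches (Patil and LeJeune, 2024). Ma and Sun (2026) study stability. In econometrics, averages of linear subset regressions are studied by Elliott et al. (2013), Boot and Nibbering (2019) and Cui et al. (2025). Dropout was motivated as approximate bagging by Srivastava et al. (2014) and analyzed as a penalty by Wager et al. (2013). We know of no earlier two-sided comparison of bagging and dropout for nonlinear learners and dependent covariates.

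The benchmark $1/n+1/d$ comes from factor-augmented regression (Bai and Ng, 2006). Bunea et al. (2022) analyze linear interpolators in that model. Fan and Gu (2024) analyze neural networks trained on estimated factors, for richer targets than ours. Our result concerns an estimator that never constructs factors. Two related phenomena are known. Averaging improves the order of the bias in purely random forests (Arlot and Genuer, 2014), and a square-root threshold arises when observations are split across machines (Zhang et al., 2013).

**Notation.** For functions, $\|\cdot\|$ and $\|\cdot\|_4$ are the population $L^2$ and $L^4$ norms. We write $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|_{op}$ for operator norm, $[d]=\{1,\dots,d\}$ and $(F)_l=F(F-1)\cdots(F-l+1)$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $J$ and on the quantities fixed in the assumptions, never on $n,d,F,S,M$. Proofs are in the Appendix.

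## 2. Theoretical results

**Assumption 2.1 (Sampling model).** The pairs $(y_i,x_i)$, $i\le n$, are i.i.d. copies of $(y,x)\in[-1,1]\times[-1,1]^d$. We write $g(x)=E[y|x]$ and $\epsilon=y-g(x)$.

Let $\mathcal P$ be the space of polynomials $h=\sum_\alpha\beta_\alpha x^\alpha$ of total degree at most $J\ge1$. Let $\mathcal P_G$ contain those that involve only the covariates in $G\subset[d]$. For $|G|=F\geq J$ its dimension is $K=\binom{F+J}{J}\asymp F^J$. We allow any ridge penalty $\Lambda(h)=\sum_\alpha\lambda_\alpha\beta_\alpha^2$ with $\lambda_\alpha\ge0$.

**Definition 2.1 (BPR).** For each $m\le M$, independently draw a uniform subset $G_m\subset[d]$ of size $F$ and a uniform subset $N_m\subset[n]$ of size $S$. Set

$$\hat g_m\in\arg\min_{h\in\mathcal P_{G_m}}\frac1S\sum_{i\in N_m}(y_i-h(x_i))^2+\Lambda(h),\qquad \hat g=\frac1M\sum_{m=1}^M\hat g_m .$$

The population fit $g_G=T_Gg$ minimizes $E(y-h)^2+\Lambda(h)$ over $\mathcal P_G$. With $E_G$ the average over groups, put

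$$T=E_GT_G,\qquad \bar c^2=E_G\|g-g_G\|^2,\qquad p=F/d .$$

A given set of $l$ covariates lies in $G$ with probability $\pi_l=(F)_l/(d)_l\le p^l$.

To describe $Tg$, let $\Delta_jh=h-h|_{x_j=0}$ and $\Delta_A=\prod_{j\in A}\Delta_j$, and define

$$\mathcal D_t(h)=\sum_{A\ne\emptyset}t^{|A|}\|\Delta_Ah\|^2 .$$

This is the penalty of input dropout. Indeed, set each covariate to zero independently with odds $t$, and multiply each monomial in $l$ distinct covariates by $(1+t)^l$. The resulting random polynomial has mean $h$ and expected loss $E(y-h)^2+\mathcal D_t(h)$.

The comparison involves one constant. Let $\kappa\in[1,\infty]$ be the smallest number such that $\sum_j\|\Delta_jh\|^2\le\kappa\|h\|^2$ for every $h\in\mathcal P$ that involves at most $2F$ covariates.

**Theorem 2.1 (Implicit penalty).** *For any law of $(y,x)$ as in Assumption 2.1, there is a quadratic form $\Omega$ on $\mathcal P$, not depending on $y$, such that*

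$$Tg\in\arg\min_{h\in\mathcal P}\ E(y-h)^2+\Omega(h).$$

*The minimum equals $E_G[E(y-g_G)^2+\Lambda(g_G)]$. For every $h\in\mathcal P$,*

$$\mathcal D_{\frac{d-F}{2\kappa F}}(h)\ \le\ \Omega(h)-\sum_\alpha\frac{\lambda_\alpha\beta_\alpha^2}{\pi_{|\operatorname{supp}\alpha|}}\ \le\ \mathcal D_{\frac{ed}{F}}(h). \tag{2.1}$$

Bagging fits separate coefficients to every group, whereas dropout shares one set of coefficients across groups. By (2.1), the difference amounts to at most a constant factor in the dropout odds when $\kappa$ is bounded and $F\le d/2$. The theorem also covers the empirical law, and hence the fitted ensemble with $S=n$ and $M=\infty$.

Independent measurement error is enough to bound $\kappa$.

**Assumption 2.2 (Idiosyncratic noise).** There are a random element $w$ and a constant $\nu>0$ such that the coordinates $x_1,\dots,x_d$ are independent given $w$. The conditional second moment matrix of $(1,x_j,\dots,x_j^J)$ is at least $\nu I$ for every $j$.

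Nothing is assumed about $w$. For example, $x$ may be any random vector in $[-\frac12,\frac12]^d$ plus independent uniform noise of fixed size. Write $\partial_A=\prod_{j\in A}\partial/\partial x_j$.

**Corollary 2.1 (When the bias vanishes).** *Let Assumptions 2.1 and 2.2 hold, with $\Lambda=0$ and $F\le d/2$.*

*(a) We have $\kappa\lesssim1$, $\ \bar c^2\le\|g-Tg\|\le\bar c$, and*

$$\bar c^2\asymp\min_{h\in\mathcal P}\Big\{\|g-h\|^2+\sum_{A\ne\emptyset}(d/F)^{|A|}\|\partial_Ah\|^2\Big\}. \tag{2.2}$$

*Thus $\|g-Tg\|\to0$ along a sequence of models if and only if the right side of (2.2) tends to zero.*

*(b) If $g\in\mathcal P$ and $\sum_j\|\partial_jg\|^2\le L/d$, then $\bar c^2\lesssim Ld^{J-1}/F^J$. For every $J\ge2$ there are such models, with $L=J^2$ and $\|g\|\ge2^{-J}$, in which $\|Tg\|\to0$ whenever $F=o(d^{1-1/J})$.*

Klosin and Vives-i-Bastida argue that BPR should work when no covariate is individually important. Part (b) gives the sharp group size for this idea. For quadratic targets with diffuse marginal effects, $F\gg\sqrt d$ always suffices, and $F\ll\sqrt d$ can fail completely. The exponent $1-1/J$ also appears in the query complexity of bounded polynomials (Aaronson and Ambainis, 2015).

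We now add sampling error. The risk against a target $f$ is

$$\mathcal R(f)=E\min\{\|\hat g-f\|^2,\ 9\}.$$

The cap matters only on rare samples with a nearly singular Gram matrix, on which unpenalized least squares can be arbitrarily large. Let $T_G(x,\cdot)$ and $T(x,\cdot)$ be the integral kernels of $T_G$ and $T$, and put

$$V=E\big[\epsilon^2\|T(x,\cdot)\|^2\big],\qquad V_1=E_GE\big[\epsilon^2\|T_G(x,\cdot)\|^2\big].$$

If $E[\epsilon^2|x]=\sigma^2$, then $V=\sigma^2\operatorname{tr}T^2$ and $V_1\le\sigma^2K$.

**Theorem 2.2 (Finite-sample risk).** *Let Assumption 2.1 hold. Suppose $\xi\ge1$ satisfies $h(x)^2\le\xi^2(\|h\|^2+\Lambda(h))$ for all $x\in[-1,1]^d$, all groups $G$ and all $h\in\mathcal P_G$. Define*

$$\mathcal R_*=\Big(1-\frac1M\Big)\Big(\|g-Tg\|^2+\frac Vn\Big)+\frac1M\Big(\bar c^2+\frac{V_1}S\Big).$$

*If $S\ge16\xi^2\log(MKS^2)$, then $|\mathcal R(g)^{1/2}-\mathcal R_*^{1/2}|\le C\xi^2/S$ for an absolute constant $C$. Under Assumption 2.2 one can take $\xi^2\lesssim K$.*

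For large $M$, the estimation term $K/S$ of one bag is replaced by $\operatorname{tr}T^2/n$ and a remainder $(K/S)^2$. Under Assumption 2.2, $T=(I+\Omega)^{-1}$ on $\mathcal P$. So for $F\le d/2$, (2.1) and the min-max principle determine every eigenvalue of $T$, and hence $\operatorname{tr}T^2$, up to constants.

## 3. Application: Prediction from many noisy measurements

### 3.1. Setting

**Assumption 3.1 (Factor model).** Assumptions 2.1 and 2.2 hold with $w=z\in[-1,1]^r$, where $z$ has a fixed law with a density. In addition:

1. For $k\le J$, $m_{jk}(z)=E[x_j^k|z]$ is a polynomial of degree at most $k$.
2. The loadings $\theta_j=\nabla m_{j1}$ satisfy $d^{-1}\sum_j\theta_j\theta_j'\succeq\nu I$.
3. $E[y|x,z]=f(z)$ and $\operatorname{Var}(y|x,z)\ge\nu$.
4. The projection $v$ of $f$ on $\mathcal V$, the polynomials in $z$ of degree at most $J$, has variance at least $\nu$.

Condition 1 holds for $x_j=\mu_j+\theta_j'z+u_j$ with independent errors $u_j$. It also holds for multiplicative noise such as radar speckle. The noise laws are unknown and may differ across covariates. The function $f$ need not be a polynomial, and we write $a=\|f-v\|$ for its approximation error.

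### 3.2. Predictive performance

In this model the remainder of Theorem 2.2 can be removed, and so can the logarithm in its sample size condition.

**Theorem 3.1 (Exact $L^2$ rate).** *Let Assumption 3.1 hold and $\Lambda=0$. There are constants $F_0,C_0,c_0>0$ such that, whenever $F_0\le F\le d$, $\ C_0K\le S\le n$ and $\log M\le c_0S$,*

$$\mathcal R(f)\asymp a^2+\frac1d+\frac1{F^2}+\frac{(1+F^2/d)^J}{n}+\frac1M\Big(\frac1F+\frac{F^J}S\Big). \tag{3.1}$$

The two middle terms have simple interpretations. A regression on $F$ noisy measurements has population error of size $F^{-1/2}$. Most of this is measurement noise, which averages out, and an attenuation bias of size $1/F$ remains. Two bags share about $F^2/d$ covariates, and so about $(1+F^2/d)^J$ monomials. Apart from finitely many factor directions, only the sampling error in shared monomials survives averaging.

**Corollary 3.1 (Square-root law).** *Let Assumption 3.1 hold, with $S=n$ and $n\wedge d$ larger than a constant.*

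*(a) Let $\Lambda=0$, $M=K$ and $F=\lfloor c\sqrt{n\wedge d}\rfloor$ for a small constant $c$. If $J\le2$, or if $n\ge d^{J/2}$, then $\mathcal R(f)\asymp a^2+1/n+1/d$.*

*(b) In the range of Theorem 3.1, a single bag has $\mathcal R(f)\gtrsim n^{-1/(J+1)}$ for every $F$. If $n\asymp d$, then for any $M$ in that range, $\mathcal R(f)\lesssim1/d$ forces $F\asymp\sqrt d$.*

*(c) For every $J$, the choices $F=M=\lfloor\sqrt{n\wedge d}\rfloor$ and $\lambda_\alpha=F^{\deg x^\alpha-1}$ give $\mathcal R(f)\lesssim a^2+1/n+1/d$.*

The penalty in (c) is ordinary ridge with parameter $1/F$, applied after dividing the covariates by $\sqrt F$.

No method, including a neural network, improves on $1/n+1/d$ over this class. To see this, let $x_j=z+u_j$, where $z$ and the $u_j$ are independent with density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. Let $y=\pm1$ have conditional mean $z+\vartheta$, with $|\vartheta|\le1/4$ unknown. The van Trees inequality (Gill and Levit, 1995) gives $E\operatorname{Var}(z|x)\ge1/(4\pi^2(d+1))$. Estimating $\vartheta$ costs order $1/n$ even when $z$ is observed.

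### 3.3. Interpreting the fitted model

Let $g^*$ be the projection of $g$ on $\mathcal P$. This is the population polynomial regression on all $d$ covariates, which has order $d^J$ coefficients.

**Theorem 3.2 (Marginal effects).** *Under the conditions of Theorem 3.1, suppose $a=0$ and $F\le\sqrt d$. Then $\sum_j\|\partial_jg^*\|^2\asymp1/d$. There is an event $\mathcal E$ of probability at least $1-2\exp(-c_0S)$ such that*

$$\frac{E\big[1_{\mathcal E}\sum_j\|\partial_j\hat g-\partial_jg^*\|^2\big]}{\sum_j\|\partial_jg^*\|^2}\lesssim\frac1F+\frac{F^2}n+\frac{K^2}{S^2}+\frac dM\Big(\frac1F+\frac KS\Big). \tag{3.2}$$

For example, take $J=2$, $S=n$, $F=\lfloor n^{1/3}\rfloor$ and $M=d$. The relative squared error is then $O(n^{-1/3})$ for all $n^{2/3}\le d\le\exp(c_0n)$.

The theorem concerns the derivative of the whole ensemble. Averaging only over the bags that contain $x_j$ multiplies this derivative by $d/F$ when $M$ is large. That factor should be removed before comparing a partial dependence plot with one from another method.

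## 4. Conclusion

Bagging over covariates acts as a dropout penalty on the full polynomial model, even under strong dependence. In factor models, groups of about $\sqrt d$ covariates balance attenuation bias against overlap between bags, and the ensemble attains the optimal rate. Our results keep $J$ fixed, so they do not give nonparametric rates as $J$ grows. They also do not cover logistic base learners or majority voting.

## Appendix A: Proofs of Results

### A.1. Proof of Theorem 2.1

*Variational formula.* This step is the ambiguity decomposition of Krogh and Vedelsby (1995), used as in the theory of additive Schwarz methods (Xu, 1992). Call $(h_G)$ a representation of $h$ if $h_G\in\mathcal P_G$ and $E_Gh_G=h$ coefficient by coefficient. Define

$$\Omega(h)=\min_{(h_G)}E_G\big[\|h_G-h\|^2+\Lambda(h_G)\big].$$

This is a partial minimum of a nonnegative quadratic form in finite dimension, so it is attained and is a quadratic form. Every representation satisfies

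$$E_G\big[E(y-h_G)^2+\Lambda(h_G)\big]=E(y-h)^2+E_G\big[\|h_G-h\|^2+\Lambda(h_G)\big].$$

The left side is minimized by $h_G=g_G$. Minimizing the right side first over representations and then over $h$ proves the first two claims.

*Lower bound.* The coefficient of $x^\alpha$ in $h_G$ vanishes unless $\operatorname{supp}\alpha\subset G$. So Cauchy–Schwarz gives $E_G\Lambda(h_G)\ge\sum_\alpha\lambda_\alpha\beta_\alpha^2/\pi_{|\operatorname{supp}\alpha|}$. This suffices if $\kappa=\infty$.

Otherwise let $u\in\mathcal P$ involve at most $2F$ covariates. So does each $\Delta_Bu$, and induction gives

$$\sum_{|A|=l}\|\Delta_Au\|^2\le\frac\kappa l\sum_{|B|=l-1}\|\Delta_Bu\|^2\le\frac{\kappa^l}{l!}\|u\|^2 .$$

Since $e^{1/2}-1<1$, we get $\mathcal D_{1/(2\kappa)}(u)\le\|u\|^2$. Apply this to $u=h_G-h_{G'}$, with $G'$ an independent copy of $G$, and take expectations:

$$E_G\|h_G-h\|^2\ge\sum_{A\ne\emptyset}(2\kappa)^{-|A|}\big(E_G\|\Delta_Ah_G\|^2-\|\Delta_Ah\|^2\big).$$

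Now $\Delta_Ah_G=0$ unless $A\subset G$, so $\|\Delta_Ah\|^2\le\pi_{|A|}E_G\|\Delta_Ah_G\|^2$. The bound follows from $1/\pi_l-1\ge(d/F-1)^l$.

*Upper bound.* We use inverse probability weights. For linear models, a related matrix inequality is in Qu et al. (2016). Let $h^{(B)}$ collect the monomials of $h$ with support $B$, so that $\Delta_Ah=\sum_{B\supset A}h^{(B)}$. The representation $h_G=\sum_{B\subset G}h^{(B)}/\pi_{|B|}$ has exactly the ridge term in (2.1).

To bound its variance, draw $j_1,\dots,j_F$ independently and uniformly from $[d]$. Complete their set of values uniformly to a set $G$ of size $F$. Put $\tau^s_j=d\,1\{j_s=j\}$ and

$$U_B=\frac1{(F)_{|B|}}\sum_{\iota}\prod_{j\in B}\tau_j^{\iota(j)},\qquad U^\circ_B=\frac1{(F)_{|B|}}\sum_{\iota}\prod_{j\in B}\big(\tau_j^{\iota(j)}-1\big),$$

where $\iota$ ranges over the injections $B\to[F]$. We have $EU_B=1$, and $U_B=0$ unless $B\subset G$. By symmetry, $E[U_B|G]=1\{B\subset G\}/\pi_{|B|}$. Also $U_B=\sum_{A\subset B}U_A^\circ$. Hence

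$$h_G-h=E\Big[\sum_{A\ne\emptyset}U^\circ_A\Delta_Ah\ \Big|\ G\Big].$$

Fix $x$ and group the terms of the sum by the image $I=\iota(A)$. Different groups are orthogonal, because the vectors $\tau^s-\mathbf 1$ are independent and centered.

For $|I|=l$, the group is $(F)_l^{-1}$ times the inner product of $\bigotimes_{s\in I}(\tau^s-\mathbf 1)$ with a tensor of squared norm $l!\sum_{|A|=l}(\Delta_Ah(x))^2$. Since $\operatorname{Cov}(\tau^s)\preceq dI$, Jensen's inequality gives

$$E_G\|h_G-h\|^2\le\sum_{l=1}^J\binom Fl\frac{l!\,d^l}{(F)_l^2}\sum_{|A|=l}\|\Delta_Ah\|^2=\sum_{l=1}^J\frac{d^l}{(F)_l}\sum_{|A|=l}\|\Delta_Ah\|^2 .$$

Finally, $(F)_l\ge(F!)^{l/F}\ge(F/e)^l$. ∎

### A.2. Proof of Corollary 2.1

Let $E_j$ integrate out $x_j$ given $w$. The Hoeffding projections $P_A=\prod_{j\in A}(I-E_j)\prod_{j\notin A}E_j$ are mutually orthogonal and sum to the identity. Write

$$P_{(l)}=\sum_{|A|=l}P_A,\qquad \bar h=P_{(0)}h=E[h|w],\qquad [h]=\|h-\bar h\|.$$

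Let $\chi_{jk}$, $0\le k\le J$, be the orthonormal polynomials of $x_j$ given $w$. Their coefficient vectors have length at most $\nu^{-1/2}$. So the products $\chi_\alpha=\prod_j\chi_{j\alpha_j}$ of degree at most $J$ are uniformly bounded on the cube. Those supported in $G$ form a conditionally orthonormal basis of $\mathcal P_G$.

**Lemma A.1.** *Under Assumption 2.2:*

*(a) For $h\in\mathcal P$, $\ \|\Delta_Ah\|^2\asymp\|\partial_Ah\|^2\asymp\sum_{B\supset A}\|P_Bh\|^2$. In particular, $\sum_j\|\partial_jh\|^2\asymp[h]^2$.*

*(b) For $h\in\mathcal P_G$, $\ \sup_xh(x)^2\lesssim K\|h\|^2$.*

*(c) If $h\in\mathcal P$, possibly with coefficients depending on $w$, then $E[h^4|w]\lesssim E[h^2|w]^2$.*

*(d) If each $h_G$ is a function of $(w,x_G)$, then $\|P_{(l)}E_Gh_G\|^2\le p^lE_G\|P_{(l)}h_G\|^2$. In particular, $[E_Gh_G]^2\le p\,E_G[h_G]^2$.*

*Proof.* (a) Fix $w$, and let $u$ be a polynomial in $x_j$ of degree at most $J$. Each of $E[(\Delta_ju)^2|w]$, $E[(\partial_ju)^2|w]$ and $\operatorname{Var}(u|w)$ is comparable to the sum of squares of the nonconstant coefficients of $u$. Take tensor products of these forms over $j\in A$, using $E[u^2|w]$ in the other coordinates. Tensor products preserve the order of nonnegative forms, and only $|A|\le J$ matters. Then average over $w$.

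(b) Expand in the $\chi_\alpha$, apply Cauchy–Schwarz, and average over $w$.

(c) This is Bonami's induction. Condition on $w$ and write $h=h_0+u$, where $u=\sum_{k\ge1}\chi_{dk}h_k$ and the $h_k$ do not involve $x_d$. Then

$$Eh^4\le Eh_0^4+8Eh_0^2u^2+3Eu^4\le(\|h_0\|_4^2+4\|u\|_4^2)^2,\qquad \|u\|_4^2\le C\sum_{k\ge1}\|h_k\|_4^2 .$$

Iterating gives $\|\sum_\alpha b_\alpha\chi_\alpha\|_4^2\le\sum_\alpha(4C)^{|\operatorname{supp}\alpha|}b_\alpha^2$.

(d) Since $P_Ah_G=0$ unless $A\subset G$, this follows from Cauchy–Schwarz. It is the variance drop argument of Madiman and Barron (2007). ∎

*Part (a) of the corollary.* Lemma A.1(a) gives $\kappa\lesssim1$, and together with Theorem 2.1 it gives (2.2). The remaining inequalities follow from Jensen's inequality and from $\bar c^2=\langle g,g-Tg\rangle$, with $\|g\|\le1$.

*Part (b).* Lemma A.1(a) gives $\sum_{A\ne\emptyset}\|\partial_Ag\|^2\lesssim[g]^2\lesssim L/d$. Take $h=g$ in (2.2).

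For the example, split $[d]$ into $d/J$ blocks of size $J$, and let $z$ be a uniform sign. Given $z$, draw signs $w_j$ independently across blocks, uniformly subject to their product in each block being $z$. Let $x_j=(w_j+u_j)/2$, with independent $u_j$ uniform on $[-1,1]$. Let $y=g(x)$ be the average of the block products of $x$.

Then $E[g|z]=2^{-J}z$, $\ \operatorname{Var}(g|z)\le J/d$ and $|\partial_jg|\le J/d$. If $G$ contains no whole block, then $x_G$ is independent of $z$, so $\|g_G\|^2\le J/d$. Hence $\|Tg\|\le\sqrt{J/d}+dp^J\to0$. ∎

### A.3. Proof of Theorem 2.2

Fix a bag. Let $\phi$ be a basis of $\mathcal P_G$ that is orthonormal for $\|\cdot\|^2+\Lambda$. Then $|\phi|\le\xi$ and $Q=E\phi\phi'\preceq I$. Also $g_G=\phi'b$, where $b=E\phi y$ has $|b|\le1$. Put

$$B_i=\phi_i\phi_i'-Q,\qquad \zeta_i=\phi_i(y_i-g_G(x_i))-E[\phi(y-g_G)],$$

and let $\bar B,\bar\zeta$ be their subsample means. The normal equations give $(I+\bar B)(\hat b-b)=\bar\zeta$.

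The matrix Chernoff bound (Tropp, 2012) states the following. An average of $S$ i.i.d. nonnegative $K\times K$ matrices with mean $I$ and norm at most $L$ has an eigenvalue below $1/2$ with probability at most $K\exp(-S/(8L))$. Here $L=2\xi^2$. So, outside an event of probability at most $S^{-2}$, every bag has $I+\bar B\succeq I/2$. In that case $\|\hat g_m\|^2\le2$ and $|\hat b-b-\bar\zeta|\le2|\bar B\bar\zeta|$.

We have $EB_i^2\preceq\xi^2I$, $\ \|B_i\|_{op}\le\xi^2$ and $E|\zeta_i|^2\le\xi^2$, and hence $|EB_i\zeta_i|\le\xi^2$. Therefore

$$E\Big|\sum_{i\ne k}B_i\zeta_k\Big|^2\le2S^2\xi^4,\qquad E\Big|\sum_iB_i\zeta_i\Big|^2\le S^2\xi^4+S\xi^6\le2S^2\xi^4 .$$

Let $g^{lin}$ be the average of $\phi'(b+\bar\zeta)$ over the $M$ bags. It always satisfies $\|g^{lin}-g\|\le2+4\xi^2$, which controls the exceptional event. It follows that

$$\big|\mathcal R(g)^{1/2}-(E\|g^{lin}-g\|^2)^{1/2}\big|\le C\xi^2/S.$$

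For any $h_1,\dots,h_M$ that are i.i.d. given the data, with conditional mean $h_\infty$,

$$E\Big\|\frac1M\sum_mh_m\Big\|^2=\Big(1-\frac1M\Big)E\|h_\infty\|^2+\frac1ME\|h_1\|^2 . \tag{A.1}$$

The conditional mean of $g^{lin}$ is $Tg+n^{-1}\sum_iE_G\phi'\zeta_i$. Moreover, $\phi'\zeta_i$ is the sum of two orthogonal terms. One is $\epsilon_iT_G(x_i,\cdot)$. The other is the centered version of $(g-g_G)(x_i)T_G(x_i,\cdot)$, whose mean square is at most $\xi^2\|g-g_G\|^2$. So (A.1) yields

$$0\le E\|g^{lin}-g\|^2-\mathcal R_*\le\xi^2\bar c^2/S .$$

Since $0\preceq T_G\preceq I$, we have $\bar c^2\le\langle g,g-Tg\rangle\le\mathcal R_*^{1/2}$. The square roots therefore differ by at most $\xi^2/(2S)$. The last claim is Lemma A.1(b). ∎

### A.4. Preliminaries for the factor model

Assumption 3.1 holds from now on. Since $z$ has a density, the $L^2$ and coefficient norms are equivalent on polynomials in $z$ of bounded degree. In particular, the $m_{jk}$ have bounded coefficients.

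*Moments.* Let $\mathcal Q$ be the polynomials of degree at most $J$ jointly in $(x,z)$. Put $e_{jk}=x_j^k-m_{jk}(z)$ and $e_\alpha=\prod_{j\in\operatorname{supp}\alpha}e_{j\alpha_j}$. Each $h\in\mathcal Q$ can be written as $\sum_\alpha\gamma_\alpha(z)e_\alpha$ with $\deg\gamma_\alpha\le J-\deg x^\alpha$.

Given $z$, the Gram matrix of the $e_\alpha$ is block diagonal by support. Each block is a principal submatrix of a tensor product of at most $J$ matrices with eigenvalues in $[\nu,J]$. So $E[h^2|z]\asymp\sum_\alpha\gamma_\alpha(z)^2$. With Lemma A.1(c), this gives, for $h\in\mathcal Q$,

$$E[h^2|z]\lesssim\|h\|^2,\qquad\|h\|_4\lesssim\|h\|,\qquad \bar h\in\mathcal V,\qquad\dim P_{(l)}\mathcal P_G\lesssim F^l . \tag{A.2}$$

In particular, $f-v$ is orthogonal to $\mathcal Q$. Thus $\|h-f\|^2=a^2+\|h-v\|^2$ for $h\in\mathcal P$, and $g_G=T_Gv$.

*Approximation.* Call $G$ regular if $\sum_{j\in G}\theta_j\theta_j'\succeq\nu FI/2$. By Hoeffding's inequality for sampling without replacement, $G$ is irregular with probability $O(\exp(-cF))$. For regular $G$, put

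$$\rho_j=\Big(\sum_{k\in G}\theta_k\theta_k'\Big)^{-1}\theta_j=O(1/F),\qquad\hat z=\sum_{j\in G}\rho_j(x_j-m_{j1}(0))=z+\sum_{j\in G}\rho_je_{j1}.$$

Then $\hat z$ is bounded and affine in $x_G$, and $\|\hat z-z\|_4\lesssim F^{-1/2}$. So for $u\in\mathcal V$,

$$u(\hat z)\in\mathcal P_G,\qquad\|u(\hat z)-u(z)\|\lesssim F^{-1/2}\|u\| . \tag{A.3}$$

*An information inequality.* Let $H_j$ be the space of sums $\sum_{k=1}^J\gamma_k(z)e_{jk}$ with $\deg\gamma_k\le J-k$. These spaces are mutually orthogonal. Let $\mathcal U$ be the space of $\mathbb R^r$-valued polynomials in $z$ of degree at most $J-1$, with the $L^2$ norm. Define $D_j:H_j\to\mathcal U$ by

$$D_j\sum_k\gamma_ke_{jk}=\sum_k\gamma_k\nabla m_{jk}.$$

Then $\|D_j\|_{op}\lesssim1$. The product rule, applied to each monomial, gives

$$\nabla\bar h=\sum_{j\in G}D_jP_{\{j\}}h\qquad(h\in\mathcal P_G). \tag{A.4}$$

Hence $\operatorname{Var}(\bar h)\lesssim\|\nabla\bar h\|^2\lesssim|G|\,[h]^2$. For every nonempty $G\subset[d]$ and $h\in\mathcal P_G$, it follows that

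$$\sqrt\nu\le\|\bar h-v\|+C|G|^{1/2}[h],\qquad\text{and so}\qquad\|h-v\|^2\gtrsim1/|G| . \tag{A.5}$$

### A.5. Bias and covariance of one bag

Let $\Lambda=0$, fix $G$, and let $\phi$ be an orthonormal basis of $\mathcal P_G$. Then $|\phi|^2\lesssim K$.

We use Theorem 1.1 of Oliveira (2016). It states that if $E\phi\phi'=I_K$ and $E(u'\phi)^4\le L^2|u|^4$ for all $u$, then with probability at least $1-\delta$ the sample second moment matrix of $S$ copies is at least $(1-CL\sqrt{(K+\log(2/\delta))/S})I$.

Call a set of observations good if this matrix is at least $I/2$. By (A.2), for $S\ge C_0K$, any fixed set of at least $S-2$ observations is good with probability at least $1-2\exp(-2c_0S)$. None of the constants below grows when $C_0$ is increased, and we take $C_0\ge1/c_0$.

Let $\check g_G=\phi'\check b$ be the least squares fit on a good sample, and zero otherwise. Let $\tilde g_G=\phi'\tilde b$, where

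$$\tilde b=\Sigma^{-1}\sum_{i\le S}\phi_iy_i,\qquad \Sigma=I+\sum_{i\le S}\phi_i\phi_i'.$$

We always have $\|\Sigma^{-1}\|_{op}\le1$ and $|\tilde b|^2\le S$. On a good sample, $\|\Sigma^{-1}\|_{op}\le2/S$, both $|\tilde b|^2$ and $|\check b|^2$ are at most $2$, and $\check b-\tilde b=\Sigma^{-1}\check b$. Therefore

$$E|\check b-\tilde b|^2\lesssim S^{-2},\qquad E\|\Sigma^{-1}\|_{op}^4\lesssim S^{-4},\qquad E|\tilde b|^4\lesssim1 . \tag{A.6}$$

The same bounds hold after deleting one or two observations.

**Lemma A.2.** *Let $\mu_G=E\tilde g_G$. For every $G$, we have $\operatorname{Cov}(\tilde b)\preceq CI/S$ and $\|\mu_G\|\lesssim1$. For regular $G$,*

$$\|\mu_G-v\|\lesssim a+F^{-1/2},\qquad\|\bar\mu_G-v\|\lesssim a+F^{-1},$$

$$\langle v,v-\mu_G\rangle\ge\frac cF-Ca,\qquad\|\mu_G-g_G\|\lesssim a+\frac K{S\sqrt F}.$$

The difficulty is that the bias of least squares may be of order $F^{-1/2}$ when $K\asymp S$. We show that, up to $O(1/F)$, its only effect is to reweight the law of $z$.

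*Proof. Step 1: covariance.* Let $W=(I+\sum_{i=2}^S\phi_i\phi_i')^{-1}$ and $\ell=\phi_1'W\phi_1$. If $\tilde b_{-1}$ omits the first observation, then

$$\tilde b-\tilde b_{-1}=W\phi_1(y_1-\phi_1'\tilde b_{-1})/(1+\ell).$$

For a unit vector $u$, the Efron–Stein inequality, Cauchy–Schwarz, (A.2) and (A.6) give

$$\operatorname{Var}(u'\tilde b)\lesssim S\,E\big[\|W\|_{op}^2(1+|\tilde b_{-1}|^2)\big]\lesssim1/S .$$

The bound $\|\mu_G\|\lesssim1$ follows from (A.6).

*Step 2: leverage is nearly a function of the factor.* We claim that

$$E\operatorname{Var}(\ell|z_1)\lesssim K^2/(FS^2). \tag{A.7}$$

Given $z_1$, apply Efron–Stein to the independent variables $x_{1j}$, $j\in G$, and $x_2,\dots,x_S$.

Deleting observation $i\ge2$ changes $\ell$ by at most $(\phi_1'W_{-i}\phi_i)^2$, where $W_{-i}$ omits observations $1$ and $i$. By (A.2), the mean square of this change is $O(E|W_{-i}\phi_1|^4)=O(K^2/S^4)$. These terms contribute $O(K^2/S^3)$ in total.

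For the coordinates of $x_1$, write $\phi_1=B\chi$, where $\chi=(\chi_\alpha)$ is the conditionally orthonormal basis at $z_1$. By (A.2), $BB'=E[\phi_1\phi_1'|z_1]\preceq CI$. So $\ell=\chi'H\chi$, with $H\succeq0$ and $\|H\|_{op}\lesssim\|W\|_{op}$.

Resample $x_{1j}$ to obtain $\chi^{(j)}$ and $\ell^{(j)}$. By convexity, $\ell-\ell^{(j)}\le2(H\chi)'(\chi-\chi^{(j)})$. The vector $\chi-\chi^{(j)}$ has bounded entries and is supported on the $O(K/F)$ indices with $\alpha_j>0$. Each $\alpha$ occurs for at most $J$ values of $j$, so

$$\sum_{j\in G}(\ell-\ell^{(j)})_+^2\lesssim\frac KF\sum_{j\in G}\sum_{\alpha:\alpha_j>0}(H\chi)_\alpha^2\lesssim\frac KF|H\chi|^2\lesssim\frac{K^2}F\|W\|_{op}^2 .$$

Taking expectations, and using $F\le S$, proves (A.7).

*Step 3: the mean is a reweighted projection.* Let $G$ be regular, and put $\omega(z)=1/(1+E[\ell|z_1=z])$. For large $C_0$, we have $1/2\le1-CK/S\le\omega\le1$.

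Let $\phi'b^\omega$ minimize $E[\omega(v-h)^2]$ over $h\in\mathcal P_G$, and let $\eta=v-\phi'b^\omega\in\mathcal Q$. Then $E[\omega\eta\phi]=0$ and $|b^\omega|\lesssim1$. By (A.3) and (A.5), $\|\eta\|^2\asymp1/F$.

Replacing $y_i$ by its conditional mean $f(z_i)$ gives

$$E\tilde b-b^\omega=E\Big[\Sigma^{-1}\sum_i\phi_i(f-v)(z_i)\Big]-E[\Sigma^{-1}]b^\omega+S\,E\Big[\frac{W\phi_1\eta_1}{1+\ell}\Big].$$

The first term is $O(a)$, because $|\Sigma^{-1}\sum_i\phi_it_i|^2\le\|\Sigma^{-1}\|_{op}\sum_it_i^2$ for any numbers $t_i$. The second is $O(1/S)$.

In the third term we may subtract $\omega(z_1)$ from $1/(1+\ell)$. This is because $W$ is independent of the first observation and $E[\omega\eta\phi]=0$. The resulting difference is at most $|\ell-E[\ell|z_1]|$ in absolute value. By Hölder's inequality, (A.2), (A.6) and (A.7), the component of the third term along any unit vector $u$ is at most

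$$S\,\|u'W\phi_1\|_4\,\|\eta\|_4\,\big(E\operatorname{Var}(\ell|z_1)\big)^{1/2}\lesssim K/(SF).$$

Since $K\ge F$, we conclude that, in $L^2$,

$$\mu_G=v-\eta+O\big(a+K/(SF)\big). \tag{A.8}$$

*Step 4: duality.* This is the Aubin–Nitsche argument from finite element theory (Ciarlet, 1978). We have $\bar\eta\in\mathcal V$, and $\bar\eta(\hat z)\in\mathcal P_G$ is orthogonal to $\omega\eta$. Hence, by (A.3),

$$\tfrac12\|\bar\eta\|^2\le E[\omega\bar\eta(z)\eta]=E\big[\omega(\bar\eta(z)-\bar\eta(\hat z))\eta\big]\lesssim\|\bar\eta\|/F .$$

Thus $\|\bar\eta\|\lesssim1/F$. Next,

$$\langle v,\eta\rangle=E[\omega\eta^2]+E[(1-\omega)v\bar\eta]\ge c/F-CK/(SF).$$

Finally, $g_G-\phi'b^\omega=T_G\eta=T_G((1-\omega)\eta)$ has norm $O(K/(S\sqrt F))$. Together with (A.8), these facts give the four bounds when $C_0$ is large. ∎

### A.6. Proof of Theorem 3.1

Let $\tilde g$ and $\check g$ be the ensembles built from the two fits of Section A.5. Let $\tilde g_\infty$ and $\check g_\infty$ be their means given the data. Then $E\tilde g_\infty=E_G\mu_G$.

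*Upper bound for $\tilde g$.* By Lemma A.2, one random bag has mean squared error $O(a^2+1/F+K/S)$. By Lemmas A.1(d) and A.2,

$$\|E_G\mu_G-v\|^2\le E_G\|\bar\mu_G-v\|^2+p\,E_G\|\mu_G-v\|^2\lesssim a^2+F^{-2}+d^{-1}.$$

The estimator $\tilde g_\infty$ is a U-statistic of order $S$ with kernel $E_G\tilde g_G$. The variance of such a statistic is at most $S/n$ times that of its kernel (Hoeffding, 1948). Combining this with Lemma A.1(d), the covariance bound, and the dimension count in (A.2),

$$E\|P_{(l)}(\tilde g_\infty-E\tilde g_\infty)\|^2\le\frac Sn\,p^l\,E_GE\|P_{(l)}(\tilde g_G-\mu_G)\|^2\lesssim\frac{(F^2/d)^l}n . \tag{A.9}$$

Summing over $l\le J$ and using (A.1) bounds $E\|\tilde g-f\|^2$ by a multiple of the right side of (3.1).

*Bias lower bounds for $\tilde g$.* By (A.5), the loss of the ensemble is at least $a^2+c/d$. The loss of each bag is at least $c/F$, which gives the term $1/(MF)$ through (A.1). For $F\ge F_0$, Lemma A.2 also gives

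$$\|v-E_G\mu_G\|\ge\langle v,v-E_G\mu_G\rangle\ge c/F-Ca .$$

As the risk is at least $a^2$, it is therefore at least of order $F^{-2}$.

*Transfer to $\check g$ and $\hat g$.* By (A.6), $E\|\check g-\tilde g\|^2\lesssim S^{-2}\le(C_0F)^{-2}$. So for large $C_0$ the mean squared errors of $\check g$ and $\tilde g$ are comparable.

Let $\mathcal E$ be the event that all $M$ bags are good. Its complement has probability at most $2\exp(-c_0S)$. We have $\hat g=\check g$ on $\mathcal E$, and $\|\check g-f\|<3$ always. Hence $\mathcal R(f)=E\|\check g-f\|^2+O(S^{-2})$, and all three risks are comparable.

*Variance lower bounds for $\check g$.* A single fit has the form $\sum_iy_iq_i$, where the $q_i\in\mathcal P_G$ depend only on the covariates and the bag. On a good sample it reproduces every element of $\mathcal P_G$. For $|A|=J$, let $\beta_A(h)$ be the coefficient of $\prod_{j\in A}x_j$ in $h$. Then

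$$\sum_iq_i=1\{\text{good}\},\qquad\sum_i\beta_A(q_i)\prod_{j\in A}x_{ij}=1\{A\subset G,\ \text{good}\}. \tag{A.10}$$

Given the covariates and factors, any such linear estimator has variance at least $\nu\sum_i\|q_i\|^2$. By Lemma A.1(a), $\|q_i\|^2\gtrsim\sum_{|A|=J}\beta_A(q_i)^2$. Cauchy–Schwarz in (A.10), over $S$ terms, shows that one bag has variance at least of order $\binom FJ/S$.

For $\check g_\infty$, average (A.10) over bags and apply Cauchy–Schwarz over $n$ terms. The averaged right sides have expectations at least $1/2$ and $\pi_J/2$. So its variance is at least of order

$$\frac1n\Big(1+\binom dJ\pi_J^2\Big)\asymp\frac{(1+F^2/d)^J}n .$$

The left side of (A.1) is at least $E\|h_\infty\|^2$ and at least $E\|h_1\|^2/M$. This gives the two remaining terms. ∎

### A.7. Proof of Corollary 3.1

Parts (a) and (b) follow from (3.1). In (a), a small $c$ ensures $C_0K\le n$.

For (c) we use Theorem 2.2. By Cauchy–Schwarz we may take $\xi^2=(J+1)F$, so its sample size condition holds for large $n$.

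Let $G$ be regular and $u\in\mathcal V$. The degree-$k$ coefficients of $u(\hat z)$ are $O(F^{-k}\|u\|)$, so $\Lambda(u(\hat z))\lesssim\|u\|^2/F$. With (A.3),

$$\langle u,(I-T_G)u\rangle=\min_{h\in\mathcal P_G}\{\|u-h\|^2+\Lambda(h)\}\lesssim\|u\|^2/F .$$

Since $0\preceq I-T_G\preceq I$, this gives $\|v-g_G\|^2\lesssim1/F$. By Cauchy–Schwarz for the form $I-T_G$, it also gives $\|v-\bar g_G\|\lesssim1/F$. Lemma A.1(d) then yields $\|v-Tg\|^2\lesssim F^{-2}+d^{-1}$.

Applying Lemma A.1(d) to the images of an orthonormal basis gives

$$V\le\operatorname{tr}T^2\le\dim\mathcal V+p\,E_G\operatorname{tr}T_G^2\le\dim\mathcal V+p\xi^2\lesssim1 .$$

Also $V_1\le\xi^2$. Because $g=E[f(z)|x]$, both $\|g-h\|$ and $\|g-f\|$ are at most $\|f-h\|$ for every $h\in\mathcal P$. Hence $\mathcal R_*$, $\ \xi^4/n^2$ and $\|g-f\|^2$ are all $O(a^2+1/n+1/d)$. ∎

### A.8. Proof of Theorem 3.2

*An expansion of the population fit.* Let $G$ be regular, and let $\Gamma_G=\sum_{j\in G}D_jD_j^*$, an operator on $\mathcal U$. Any $U\in\mathcal U$ equals $\sum_{j\in G}D_j((\rho_j'U)e_{j1})$, and the squared norms of these arguments sum to $O(\|U\|^2/F)$. By Cauchy–Schwarz, $\Gamma_G\succeq cFI$. Define

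$$\psi^G=\sum_{j\in G}D_j^*\Gamma_G^{-1}\nabla v=\sum_{j\in G}\sum_{k=1}^J\gamma_{jk}(z)e_{jk}.$$

The $\gamma_{jk}$ have coefficients $O(1/F)$ and satisfy $\sum_{j,k}\gamma_{jk}\nabla m_{jk}=\nabla v$. We claim that

$$\|g_G-v-\psi^G\|\lesssim1/F . \tag{A.11}$$

Consider the one-step correction

$$\Psi(t)=v(t)+\sum_{j,k}\gamma_{jk}(t)\big(x_j^k-m_{jk}(t)\big).$$

It has degree at most $J$ jointly in $(t,x)$, so $\Psi(\hat z)\in\mathcal P_G$. Its second derivatives in $t$ are bounded on bounded sets. Moreover, $\Psi(z)=v+\psi^G$, and $\nabla\Psi(z)=\sum_{j,k}\nabla\gamma_{jk}(z)e_{jk}$ has $L^4$ norm $O(F^{-1/2})$ by (A.2). Taylor's formula gives $\|\Psi(\hat z)-v-\psi^G\|\lesssim1/F$. So $\|(I-T_G)(v+\psi^G)\|\lesssim1/F$.

By (A.4), every $h\in\mathcal P_G$ satisfies

$$|\langle\psi^G,h\rangle|=|\langle\Gamma_G^{-1}\nabla v,\nabla\bar h\rangle|\lesssim\|h\|/F .$$

So $\|T_G\psi^G\|\lesssim1/F$. These two bounds prove (A.11).

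The same argument with $G=[d]$ gives $\|g^*-v-\psi^{[d]}\|\lesssim1/d$. Since $\|\psi^{[d]}\|^2\lesssim1/d$, (A.5) gives $[g^*]^2\asymp1/d$. The first claim now follows from Lemma A.1(a). By the same lemma, it remains to bound $d\,E[\check g-g^*]^2$.

*Bias.* Set $\psi^G=0$ for irregular $G$. Then

$$E_G\psi^G=\frac1d\sum_{j=1}^dD_j^*\,E\big[(\Gamma_G/F)^{-1}1\{G\text{ regular}\}\ \big|\ j\in G\big]\nabla v .$$

Given $j\in G$, the sample mean $\Gamma_G/F$ has mean squared distance $O(1/F)$ from $\Gamma_{[d]}/d$. Likewise, $G$ is irregular with conditional probability $O(1/F)$. Both inverses are bounded when $G$ is regular, and the $H_j$ are orthogonal. Hence

$$\|E_G\psi^G-\psi^{[d]}\|^2\lesssim1/(dF).$$

By Lemma A.2 and (A.11), $E_G\|\mu_G-v-\psi^G\|^2\lesssim F^{-2}+K^2/(FS^2)$. Applying Lemma A.1(d) to this remainder gives

$$[E_G\mu_G-g^*]^2\lesssim\frac1d\Big(\frac1F+\frac{K^2}{S^2}\Big).$$

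*Variance.* Summing (A.9) over $l\ge1$, with $F\le\sqrt d$, gives $E[\tilde g_\infty-E\tilde g_\infty]^2\lesssim F^2/(nd)$. The identity (A.1) also holds for the seminorm $[\cdot]$, so finite $M$ adds $O(M^{-1}(1/F+K/S))$.

Finally, (A.1), (A.6) and Lemma A.1(d) give $E[\check g-\tilde g]^2\lesssim(p+1/M)/S^2$. Adding these bounds and multiplying by $d$ proves (3.2), with $\mathcal E$ as in Section A.6. ∎
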